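# The critical exponent 4/3 for Barzilai–Borwein iteration in smoothed regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed quantile regression and $k$th power expectile regression are often fitted by the Barzilai–Borwein (BB) method without a line search. We study when this method converges. Assume standard Gaussian covariates, no intercept, i.i.d. errors with a finite moment of order $2(k-1)$, and a sample size exceeding a constant multiple of the dimension. With probability tending to one, the method converges linearly from every starting point if $4/3<k\le2$ and the loss or the error law is symmetric. No symmetry is needed for $k\ge3/2$. Without a cap on the step size, it diverges from distant starting points if $1<k<4/3$. At $k=4/3$, with integrable errors, it needs a number of steps at least linear in the initial distance. The threshold does not depend on the smoothing kernel.

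For quantile regression in the same model, we prove global convergence when the cap times the maximal error density is below 4. We also exhibit non-termination with the customary cap 100. Finally, on every data set with an intercept and centered full-rank covariates, multiquadric median regression with cap 100 fails to terminate once the response and shape parameter are scaled down sufficiently. This holds for zero initial slopes and almost every initial intercept.

## 1. Introduction

The regression quantiles of Koenker and Bassett [1], the expectiles of Newey and Powell [2] and the $k$th power expectiles of Lin et al. [3] all minimize an empirical risk with loss

$$
\rho_{\tau,k}(u)=k^{-1}|\tau-\mathbb I(u<0)|\,|u|^k,\qquad \tau\in(0,1),\quad 1\le k\le2. \tag{1.1}
$$

The case $k=1$ is the check loss, whose kink has motivated several smoothing methods. Horowitz [4] smoothed the indicator, and Fernandes et al. [5] smoothed by convolution. He et al. [6] minimized the convolved loss by the BB method [8].

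Gao, Zheng and Zhu [7] proposed the generalized multiquadric (GMQ) loss

$$
\tfrac12\big\{(2\tau-1)u+\sqrt{c^2+u^2}\big\},
$$

extended the construction to $k>1$, and also used the BB method. They argue that the algebraic decay of the second derivative improves the BB trajectory. They also report, without explanation, that computation is fast for $k=5/3$ and $k=3/2$ but slows sharply for $k=4/3$. Their paper contains no convergence theorem for the algorithm.

The general theory of the method does not supply one. Raydan [9] proved convergence on strictly convex quadratics, and Dai and Liao [10] proved a linear rate. Yang and Yuan [11] recently found the sharp asymptotic rate, with a local extension to nonlinear objectives. Global guarantees for general objectives use a line search [15] or a different step rule [16].

The closest earlier work is negative. Burdakov et al. [12] constructed a strongly convex function of one variable on which the BB method cycles. In one variable the method is the secant method, whose four-cycles are known to involve the golden ratio [13, 14]. That cycle shape reappears below. These examples do not say whether failure occurs on regression problems, or which losses exclude it.

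This paper gives three answers.

1. **A sharp exponent.** For standard Gaussian covariates without an intercept and $n/p$ large, the threshold for global convergence of the uncapped method is $k=4/3$, provided the loss or the errors are symmetric (Theorem 2.1). The dimension may be proportional to the sample size, and the Hessian has no global positive lower bound when $k<2$.

2. **The role of the cap.** Quantile regression lies below the threshold. In the same model a small cap guarantees convergence, while the cap 100 used in [7] permits permanent oscillation, whatever the kernel (Theorem 2.2).

3. **Failure on every data set.** For GMQ median regression with an intercept and centered full-rank covariates, a change of units suffices to cause non-termination from almost every initial intercept, with zero initial slopes (Theorem 2.3).

Section 2 states the results. Section 3 gives numerical examples, and Section 4 concludes. All proofs are in the appendix.

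## 2. Main results

### 2.1. Smoothed losses and the BB iteration

Put $q=k-1$ and fix $c>0$. Let $\xi$ have an even, positive, bounded, Lipschitz density $K$, with $\mathbb E|\xi|<\infty$. Define

$$
\psi(u)=\mathbb E\,\rho_{\tau,k}'(u+c\xi),\qquad \rho'=\psi,\qquad
R_n(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta).
$$

For $k=1$ and $K(u)=\frac12(1+u^2)^{-3/2}$, this is the GMQ loss. For $\tau=1/2$ and $K(u)\propto(1+u^2)^{-1-k/2}$, it is a multiple of $(c^2+u^2)^{k/2}$. Gaussian and logistic kernels are also allowed. We use convolution for $k>1$ because the explicit formula in [7] is not convex near zero when $\tau\ne1/2$.

Write $s_t=\beta^t-\beta^{t-1}$ and $d_t=\nabla R_n(\beta^t)-\nabla R_n(\beta^{t-1})$. Given a cap $\bar\eta\in(0,\infty]$, the iteration is

$$
\beta^{t+1}=\beta^t-\eta_t\nabla R_n(\beta^t),\qquad
\eta_t=\min(\hat\eta_t,\bar\eta),\qquad
\frac{\langle s_t,d_t\rangle}{|d_t|^2}\le\hat\eta_t\le\frac{|s_t|^2}{\langle s_t,d_t\rangle}, \tag{2.1}
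$$

with $\eta_0=\min(1,\bar\eta)$. It stops if the gradient vanishes. All results hold for any choice of $\hat\eta_t$ between the two BB quotients. Algorithm 1 of [7] takes the smaller quotient and $\bar\eta=100$.

### 2.2. The scalar recursion

For an odd, strictly increasing function $g$, the secant step from $(a,b)$ lands at

$$
S(a,b)=\frac{ag(b)-bg(a)}{g(b)-g(a)}.
$$

Put $\mu=\sqrt5-2$. When $g$ is the cube root, $1,\mu,-1,-\mu$ is a cycle. The next two lemmas show that this cycle separates contraction from expansion.

**Lemma 2.1.** *Suppose that $g(r)/r^{1/3}$ is strictly increasing on $(0,\infty)$. Let $|a|\le1$, $0<b\le\mu$, $a\ne b$, and $S(a,b)\le w<b$. Then either $|w|<\mu$, or else $-1<w<0$ and $|S(b,w)|<\mu$.*

**Lemma 2.2.** *Let $g(r)=\operatorname{sgn}(r)|r|^q$ with $0<q\le1/3$, and put $W(a,b)=\min(\mu a,b)$. For $0<b\le a$, define $u=-S(a,b)$ and $v=-S(b,-u)$, where $S(a,a)$ is the Newton step. Then*

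$$
u>b,\qquad 0<v<u/2,\qquad W(u,v)\ge W(a,b).
$$

*The last inequality is strict if $q<1/3$. Moreover, there is $t_*\in(0,1/2)$ such that $b/a\ge t_*$ implies $v/u>t_*$.*

When $g$ is bounded, a cap creates a trap.

**Lemma 2.3.** *Let $0<r_0\le1/5$. Let $G$ be odd and continuously differentiable, with*

$$
1-r_0/5\le G\le1,\qquad 0<G'\le2/5\qquad\text{on }[r_0,\infty).
$$

*There is an interval $J$ with $[r_0,\frac12-\frac{23}{20}r_0]\subset J\subset[r_0,\frac12-r_0]$ and the following property. If $a>b$ and $b\in J$, the secant method for $G$ with cap 1 takes $(a,b)$ in two steps to $(-u,-v)$, where $1/2<u<1$ and $v\in J$. The distance from $v$ to the endpoints of $J$ is at least $\inf_JG'/60$.*

### 2.3. Linear regression with a smoothed $k$th power loss

**Assumption 1.** $y_i=x_i^\top\beta^*+\varepsilon_i$, where the $x_i$ are independent $N(0,I_p)$ vectors.

**Assumption 2.** The errors are i.i.d., independent of the covariates, and $\mathbb E|\varepsilon|^{2q}<\infty$.

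We say that a property holds *for large $n/p$* if there is $C$ such that its probability tends to one as $n\to\infty$, uniformly over $p\le n/C$. Constants may depend on $k,\tau,c,K$, the error law and any parameters fixed in the statement. They never depend on $n$ or $p$.

Let $Z$ be an independent standard normal variable with density $\phi$. Put

$$
\zeta=\varepsilon+c\xi,\qquad h(r)=\mathbb E\psi'(\varepsilon+rZ),\qquad g(r)=rh(r).
$$

**Lemma 2.4.** *Under Assumptions 1 and 2, the population gradient at $\beta^*+e$ is $h(|e|)e$. The derivative $g'$ is positive and bounded, and $h(r)\asymp(1+r)^{q-1}$. In addition:*

*(i) If $q=0$, then $g(r)=\mathbb E\phi(\zeta/r)$.*

*(ii) If $q>0$, then $g(r)=r^q\,\mathbb Em(\zeta/r)$, where $m>0$ and $m,m',m''$ are bounded. The function $m$ is even if $\tau=1/2$. Also $g'(r)\sim qm(0)r^{q-1}$ as $r\to\infty$.*

*(iii) The ratio $g(r)/r^{1/3}$ is strictly increasing under the following condition:*

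$$
k\ge3/2,\quad\text{or}\quad k>4/3\text{ and either }\tau=1/2\text{ or }\varepsilon\text{ is symmetric about }0. \tag{2.2}
$$

**Lemma 2.5.** *Under Assumptions 1 and 2, there is $L$ such that, for every $\delta\in(0,1/2]$, the following hold for large $n/p$. The minimizer $\hat\beta$ of $R_n$ is unique, $|\hat\beta-\beta^*|\le\delta$, $\nabla^2R_n\preceq LI$, and*

$$
|\nabla R_n(\hat\beta+e)-h(|e|)e|\le\delta g(|e|)\qquad\text{for all }e. \tag{2.3}
$$

*If $q>0$, then also*

$$
|\nabla R_n(\beta)-\nabla R_n(\beta')|\le L|\beta-\beta'|^q,\qquad
\nabla^2R_n(\hat\beta+e)\succeq L^{-1}(1+|e|)^{q-1}I. \tag{2.4}
$$

We can now state the main theorem. Write $r=|\beta^0-\beta^*|$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose (2.2) holds. There is $C$ such that, for large $n/p$, simultaneously for all starting points, all caps $\bar\eta\in[1,\infty]$ and all $\epsilon\in(0,1)$,*

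$$
|\beta^t-\hat\beta|\le\epsilon\qquad\text{whenever}\qquad
t\ge C\Big\{\log\frac{2+r}{\epsilon}+r^{2-k}\,\mathbb I(\bar\eta<\infty)\Big\}.
$$

*(b) Suppose $1<k<4/3$ and $\bar\eta=\infty$. There is $r_*$ such that, for each $r^*>r_*$ and for large $n/p$, $|\beta^t|$ tends to infinity at least geometrically from every starting point with $r_*\le r\le r^*$.*

*(c) Suppose $k=4/3$, $\bar\eta=\infty$ and $\mathbb E|\varepsilon|<\infty$. There are $r_*,\kappa>0$ such that, for each fixed $r\ge r_*$ and for large $n/p$, every run started at distance $r$ satisfies*

$$
|\beta^t-\hat\beta|\ge\kappa r\qquad\text{for all }t\le\kappa r.
$$

*If $\tau=1/2$ and $\varepsilon,\xi$ have finite variances, the bound holds for all $t\le\kappa r^2$.*

Newton's method for $|x|^k$ multiplies $x$ by $1-1/(k-1)$, so it diverges when $k<3/2$. The BB threshold is therefore strictly lower than Newton's.

### 2.4. Quantile regression

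**Theorem 2.2.** *Let $k=1$, and let Assumptions 1 and 2 hold.*

*(a) Fix a cap with $\bar\eta\sup h<4$. This holds if $\varepsilon$ has a density $f$ and $\bar\eta\|f\|_\infty<4$. There is $C$ such that, for large $n/p$, from every starting point and for all $\epsilon\in(0,1)$, we have $|\beta^t-\hat\beta|\le\epsilon$ whenever $t\ge C\{1+r+\log(1/\epsilon)\}$.*

*(b) Let $\bar\eta=100$, and suppose that*

$$
\mathbb E\exp(-\pi\zeta^2/400)\ge0.96. \tag{2.5}
$$

*For large $n/p$, every run with $8.5\le r\le11$ satisfies*

$$
|\beta^t-\hat\beta|\ge7,\qquad |\nabla R_n(\beta^t)|\ge1/3\qquad\text{for all }t.
$$

The last theorem is deterministic and includes an intercept.

**Theorem 2.3.** *Let $(z_i,y_i)_{i\le n}$ be any data set with $\sum_i z_i=0$ and $\sum_i z_iz_i^\top\succ0$, and put $x_i=(1,z_i^\top)^\top$. Fix $c>0$ and an irrational number $\alpha^0$. For all sufficiently small $\sigma>0$, the following holds.*

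*Apply (2.1) with cap 100 to GMQ median regression with responses $\sigma y_i$ and shape parameter $\sigma c$. Start from intercept $\alpha^0$ and zero slopes. Then $|\nabla R_n(\beta^t)|\ge0.4$ for all $t$.*

**Remark 2.1.** These results make the curvature heuristic of [7] precise at the global level. For $k>1$ the unsmoothed loss has curvature of order $|u|^{k-2}$, so the critical decay is $|u|^{-2/3}$. The GMQ curvature decays like $|u|^{-3}$, far beyond this threshold.

**Remark 2.2.** The negative results concern starting points away from the solution. They do not assert failure after a good preliminary fit.

## 3. Numerical examples

The following values come from the scalar recursion, not from simulations.

**Power losses.** For the pure power $|x|^k$, there are pairs $(1,t)$ that two secant steps map to $-\lambda(1,t)$.

| $k$ | $t$ | $\lambda$ |
|---|---|---|
| $3/2$ | $(7-3\sqrt5)/2$ | $(3-\sqrt5)/2\approx0.38$ |
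| $4/3$ | $\sqrt5-2$ | $1$ |
| $6/5$ | $\approx0.32$ | $\approx2.3$ |

Theorem 2.1(a) covers $k=3/2$ and $k=5/3$ for every $\tau$, while $k=4/3$ is critical. This agrees with the pattern reported in [7]. It does not prove the cause of those timings, since the smoothing formula there is different and we have not made the required ratio $n/p$ explicit.

**Quantile regression.** Take $N(0,4)$ errors, as in the median case of the simulation model of [7], and the GMQ loss with $c\le1/2$. Put $a=\pi c^2/400$. Since $\mathbb P(|\xi|>u)\le1/(2u^2)$,

$$
\mathbb E e^{-\pi\zeta^2/400}\ge(1+\pi/50)^{-1/2}\,\mathbb Ee^{-a\xi^2}
\ge0.969\Big\{1-\frac a2\Big(1+\log\frac2a\Big)\Big\}>0.96.
$$

Thus Theorem 2.2(b) applies. As $c\to0$, the population gradient has profile $\phi(0)r/\sqrt{4+r^2}$. The signed error then has an attracting cycle at approximately $29.4,\ 9.7,\ -29.4,\ -9.7$.

## 4. Conclusion

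For standard Gaussian designs without an intercept and with $n/p$ large, global convergence of the uncapped BB method is governed by the growth of the loss. The critical exponent is $4/3$ when the loss or the errors are symmetric. Smoothing the check loss does not change its linear growth, so the cap is essential to convergence and must reflect the scale of the data.

We have not determined the threshold for correlated covariates, for models with an intercept, or when both the loss and the errors are asymmetric. The constant 4 in Theorem 2.2(a) is only shown to be sufficient.

## References

1. R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46 (1978), 33–50.
2. W. Newey, J. Powell. Asymmetric least squares estimation and testing. *Econometrica* 55 (1987), 819–847.
3. F. Lin, Y. Jiang, Y. Zhou. The $k$th power expectile estimation and testing. *Commun. Math. Stat.* 12, 573–615.
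4. J. Horowitz. Bootstrap methods for median regression models. *Econometrica* 66 (1998), 1327–1351.
5. M. Fernandes, E. Guerre, E. Horta. Smoothing quantile regressions. *J. Bus. Econ. Statist.* 39 (2021), 338–357.
6. X. He, X. Pan, K. M. Tan, W.-X. Zhou. Smoothed quantile regression with large-scale inference. *J. Econometrics* 232 (2023), 367–388.
7. W. Gao, D. Zheng, H. Zhu. Quantile regression with generalized multiquadric loss function. arXiv:2512.12340 (2025).
8. J. Barzilai, J. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8 (1988), 141–148.
9. M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13 (1993), 321–326.
10. Y.-H. Dai, L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* 22 (2002), 1–10.
11. S. Yang, Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026).
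12. O. Burdakov, Y.-H. Dai, N. Huang. Stabilized Barzilai–Borwein method. *J. Comput. Math.* 37 (2019), 916–936.
13. E. Bedford, P. Frigge. The secant method for root finding, viewed as a dynamical system. *Dolomites Res. Notes Approx.* 11 (2018).
14. A. Garijo, X. Jarque. Global dynamics of the real secant method. *Nonlinearity* 32 (2019).
15. M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM J. Optim.* 7 (1997), 26–33.
16. Y. Malitsky, K. Mishchenko. Adaptive gradient descent without descent. *ICML* (2020).
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proofs of the lemmas and theorems

Throughout, $\kappa$ and $C$ denote positive constants that may change from line to line.

### Proof of Lemmas 2.1 and 2.2

The map $S$ is symmetric and odd. For $0<b<a$ and $\omega=g(b)/g(a)$,

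$$
-S(a,b)=\frac{a\omega-b}{1-\omega},\qquad -S(-a,b)=\frac{a\omega-b}{1+\omega}. \tag{A.1}
$$

Both expressions increase strictly with $\omega$. At $\omega=(b/a)^{1/3}$ they equal, respectively,

$$
F(a,b)=(ab)^{1/3}(a^{1/3}+b^{1/3}),\qquad D(a,b)=(ab)^{1/3}(a^{1/3}-b^{1/3}).
$$

Since $\mu^{1/3}=(\sqrt5-1)/2$, we have $F(1,\mu)=1$ and $D(1,\mu)=\mu$.

We claim that $D^*(a,b)=D(F(a,b),b)$ increases in both arguments on $0<b\le a$. This is clear for $a$. For $b$, set

$$
w_0=\frac{b^{1/3}}{a^{1/3}+b^{1/3}},\qquad z=\Big(\frac b{F(a,b)}\Big)^{1/3}.
$$

Then $z^3\le w_0\le1/2$, so $z<0.8$. Differentiation gives

$$
\frac{\partial\log D^*}{\partial\log b}
=\frac{5-7z+w_0(2-z)}{3(1-z)}
\ge\frac{5-7z+2z^3-z^4}{3(1-z)}.
$$

The last numerator decreases on $[0,0.8]$ and equals $0.0144$ at $0.8$. This proves the claim.

*Lemma 2.1.* If $w>-\mu$, there is nothing to prove. Otherwise put $u=-w\ge\mu\ge b$.

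If $a>0$, then (A.1) and symmetry give $u<F(a,b)\le F(1,b)$. If $a\le0$, then $S(a,b)$ lies between $a$ and $b$, which forces $|a|>b$. Hence $u<D(|a|,b)\le F(1,b)$. In both cases $u<F(1,b)\le1$.

Finally $S(b,-u)<b\le\mu$, and

$$
-S(b,-u)\le D(u,b)<D^*(1,b)\le D^*(1,\mu)=\mu.
$$

*Lemma 2.2.* Now the comparisons in (A.1) are reversed. Thus

$$
u\ge F(a,b)\ge2b,\qquad v\ge D(u,b)\ge D^*(a,b)>0,
$$

with $u>F(a,b)$ and $v>D^*(a,b)$ if $q<1/3$. For $a=b$, use $u=(1/q-1)a$. The second formula in (A.1) also gives $v<u/2$.

By scaling, assume $W(a,b)=\mu$, so that $a\ge1$ and $b\ge\mu$. Monotonicity gives $u\ge1$ and $v\ge\mu$, strictly if $q<1/3$.

The ratio $v/u$ is a positive continuous function of $t=b/a\in(0,1]$. It is asymptotic to $t^{q(1-q)}$ as $t\to0$. Every sufficiently small $t_*$ therefore has the required property. ∎

### Proof of Lemma 2.3

The secant step size for $(a,b)$ is at least $5/2$, so the cap is active. The next point is $-u$, where $u=G(b)-b$. For $b\in[r_0,1/2-r_0]$, we have $1/2<u<1$.

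The following step size is $G(b)/\{G(b)+G(u)\}\le1/2$, so it is not capped. The point reached is $-v$, where

$$
v=P(b)-b,\qquad P(b)=\frac{G(b)^2}{G(b)+G(u)}\in\Big[\frac12-\frac{3r_0}{20},\frac12\Big].
$$

Differentiation gives

$$
P'(b)=\frac{G(b)\{G(b)+2G(u)\}G'(b)+G(b)^2G'(u)\{1-G'(b)\}}{\{G(b)+G(u)\}^2}
\in\Big[\frac{G'(b)}2,\frac25\Big].
$$

Consequently $b\mapsto v$ has a fixed point $b_*\in[1/4-3r_0/40,1/4]$. Its derivative has modulus at most $1-G'(b)/2$. Take $J=[r_0,2b_*-r_0]$, which is centered at $b_*$. Since $b_*-r_0\ge0.035$, the stated margin follows. ∎

### Proof of Lemma 2.4

The function $\psi'$ is positive, bounded and uniformly continuous. Gaussian integration by parts gives the gradient formula and

$$
g(r)=\mathbb E[Z\psi(\varepsilon+rZ)],\qquad g'(r)=\mathbb E[Z^2\psi'(\varepsilon+rZ)].
$$

For $q=0$, $\psi'$ is the density of $c\xi$. Hence $h(r)$ is the density of $\zeta+rZ$ at zero, which proves (i).

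For $q>0$, put $m(s)=\mathbb E\rho_{\tau,k}''(s+Z)$. The function $\rho_{\tau,k}''$ is the sum of an integrable function and a bounded one, so $m$ and its derivatives are bounded. Homogeneity gives $g(r)=r^q\mathbb Em(\zeta/r)$. Differentiating this identity for a constant $\zeta$ shows that

$$
\mathbb E[Z^2\rho_{\tau,k}''(s+Z)]=m(s)+m''(s)=qm(s)-sm'(s). \tag{A.2}
$$

Bounded convergence now gives (ii). In both cases the order of $h$ follows from its continuity and positivity and from the limit of $g(r)/r^q$.

For (iii), it suffices to show that $g'\ge q_*h$ for some $q_*>1/3$.

If $\tau=1/2$ or $\varepsilon$ is symmetric, we may replace $m$ by its even part, a multiple of $\mathbb E|s+Z|^{q-1}$. This function is nonincreasing in $|s|$. By (A.2), we may take $q_*=q$.

For general errors, first let $q=1/2$. Put $m_+(s)=\mathbb E(s+Z)_+^{-1/2}$ and $j=m_+'/m_+$. Identity (A.2) also holds for $m_+$, and gives

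$$
j'=-\tfrac12-sj-j^2,\qquad j(0)=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)<\tfrac12.
$$

For $s\ge0$, we have $j'\le-1/2$ wherever $j\ge0$. Thus $j(s)\le(1-s)_+/2$ and $sj(s)\le1/8$. For $s<0$, $m_+'(s)=\mathbb E[Z(s+Z)_+^{-1/2}]>0$, so $sj(s)<0$. Therefore

$$
\mathbb E[Z^2(s+Z)_+^{-1/2}]\ge\tfrac38\,\mathbb E(s+Z)_+^{-1/2}\qquad\text{for all }s.
$$

For $1/2<q\le1$, the function $u_+^{q-1}$ is a positive multiple of

$$
\int_0^\infty(u-v)_+^{-1/2}v^{q-3/2}\,dv.
$$

It therefore inherits the same inequality. Reflection and averaging over $\zeta$ give $q_*=3/8$. ∎

### Proof of Lemma 2.5

Take $\beta^*=0$, and let $X$ be the design matrix. Fix a small $\alpha>0$. For large $n/p$, the following hold.

- **(E1)** Empirical and true probabilities of all intersections of two half-spaces in $(x,\varepsilon)$ differ by at most $\alpha$.
- **(E2)** $\|X\|\le3\sqrt n$, and $\|X_I\|^2\le Cn\alpha\log(e/\alpha)$ for every set $I$ of at most $\alpha n$ rows.
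- **(E3)** $n^{-1}\sum_i|\varepsilon_i|^{2q}\le C$, and $\|n^{-1}\sum_i\psi'(\varepsilon_i)x_ix_i^\top-h(0)I\|\le\alpha$.

These are standard [17]. The first is the VC inequality for a class of dimension $O(p)$. The second follows from

$$
\mathbb P\big(\|X_I\|>\sqrt{|I|}+\sqrt p+t\big)\le2e^{-t^2/2}
$$

and a union bound. The third follows from the law of large numbers and sub-Gaussian covariance estimation.

For a unit vector $v$, consider the product of $x^\top v$ and $(1+|\beta|)^{-q}\psi(\varepsilon-x^\top\beta)$. Both factors have uniformly bounded empirical and true second moments. Truncate both at $\pm M$, where $M=C/\sqrt\alpha$. This affects at most $\alpha n$ observations.

By (E2) and Cauchy–Schwarz, truncation changes the empirical mean by $O(\sqrt{\alpha\log(e/\alpha)})$. The same bound holds for the true mean. The truncated factors are monotone functions of linear forms. Writing them as integrals of half-space indicators, and using (E1) with $\alpha^2$ in place of $\alpha$, bounds the remaining discrepancy by $O(M^2\alpha^2)=O(\alpha)$. Hence, for any $\delta'>0$ and for large $n/p$,

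$$
\sup_\beta\,(1+|\beta|)^{-q}\,|\nabla R_n(\beta)-h(|\beta|)\beta|\le\delta'. \tag{A.3}
$$

If $|\beta|\le r_1$, at most $9r_1n$ indices have $|x_i^\top\beta|>\sqrt{r_1}$. By uniform continuity of $\psi'$, (E2) and (E3), we can fix a small $r_1$ such that

$$
\|\nabla^2R_n(\beta)-h(0)I\|\le\delta h(0)/4\qquad(|\beta|\le r_1).
$$

Now take $\delta'$ small relative to $\delta r_1$. Then the minimizer is unique and $|\hat\beta|\le C\delta'$. The Hessian bound and continuity of $h$ give (2.3) for $|e|\le r_1/2$. For larger $e$, use (A.3), the Lipschitz continuity of the population gradient, and $g(|e|)\ge\kappa r_1(1+|e|)^q$.

The upper Hessian bound follows from $\|X\|\le3\sqrt n$. So does the first inequality in (2.4), because $\psi$ is $q$-Hölder.

Finally, $\psi'(u)\ge\kappa(1+|u|)^{q-1}$ when $q>0$. By (E1), for every $\beta$ and every unit $v$, at least $n/4$ indices satisfy both

$$
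|x_i^\top v|\ge1/2,\qquad |\varepsilon_i-x_i^\top\beta|\le C(1+|\beta|).
$$

This proves the lower Hessian bound. ∎

### Proof of Theorem 2.1(a)

Work on the event of Lemma 2.5, and put

$$
e_t=\beta^t-\hat\beta,\qquad \ell_t=\eta_th(|e_t|),\qquad V_t=\max(\mu|e_{t-1}|,|e_t|).
$$

By (2.3),

$$
|e_{t+1}-(1-\ell_t)e_t|\le\delta\ell_t|e_t|. \tag{A.4}
$$

**Step 1: contraction within two steps.** We claim that for every $\kappa_0>0$ there are $\delta,\gamma>0$ such that $\ell_{t-1},\ell_t\ge\kappa_0$ implies

$$
V_{t+1}\le5V_t,\qquad \min(V_{t+1},V_{t+2})\le(1-\gamma)V_t. \tag{A.5}
$$

Suppose not, and take counterexamples with $\delta,\gamma\to0$. Rescale lengths so that $V_t=\mu$, and rescale gradients so that the profile becomes $g(\lambda\,\cdot)/g(\lambda)$, where $\lambda$ is the length scale.

Along a subsequence, these profiles converge locally uniformly. The limit $g_\infty$ is the identity, the $q$th power, or a rescaling of $g$. In each case $g_\infty(r)/r^{1/3}$ is strictly increasing, by Lemma 2.4.

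Only finitely many vectors are involved, so after isometries we may work in a fixed dimension. Along a further subsequence, $e_{t-1}$ and $e_t$ converge. By (A.4), their limits lie on one line through the origin. Call their coordinates $a$ and $b$, with $b\ge0$. Then $|a|\le1$, $b\le\mu$ and $\max(\mu|a|,b)=\mu$. The bound $\ell_{t-1}\ge\kappa_0$ ensures that $a\ne b$.

Both BB quotients therefore converge to the finite, positive secant step size for $g_\infty$. If $b=0$, then $e_{t+1}\to0$ and $V_{t+1}\to0$, a contradiction. If $b>0$, then along a subsequence $e_{t+1}$ tends to a point $w$ on the same line with $S(a,b)\le w<b$. The strict inequality uses $\ell_t\ge\kappa_0$.

Apply Lemma 2.1. If $|w|<\mu$, then $\lim V_{t+1}<\mu$. Otherwise $-1<w<0$, and

$$
\frac{\hat\eta_{t+1}}{\eta_t}\longrightarrow\frac{g_\infty(b)}{g_\infty(b)+g_\infty(|w|)}<1.
$$

Thus the next step is eventually uncapped, and $e_{t+2}\to S(b,w)$. It follows that $\lim V_{t+2}<\mu$. In both cases $\lim V_{t+1}<1<5\mu$. This contradiction proves (A.5).

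**Step 2: the iteration does not stall.** Let $N=\max(|e_{t-1}|,|e_t|)$. From (A.4) and $\delta\le1/2$,

$$
|s_t|\ge\tfrac14\min(1,\ell_{t-1})N.
$$

A convex function with a $q$-Hölder gradient satisfies the cocoercivity inequality $\langle s_t,d_t\rangle\ge\kappa|d_t|^{1+1/q}$. Together with (2.4), this gives

$$
\hat\eta_t\ge\kappa\langle s_t,d_t\rangle^{\frac{1-q}{1+q}}
\ge\kappa\big\{(1+N)^{q-1}|s_t|^2\big\}^{\frac{1-q}{1+q}}.
$$

Ordinary cocoercivity also gives $\hat\eta_t\ge1/L$. Use the first bound for $N\ge1$ and the second for $N\le1$. Since $h(|e_t|)\ge\kappa(1+N)^{q-1}$, we obtain

$$
\hat\eta_th(|e_t|)\ge\kappa\min(1,\ell_{t-1})^{2(1-q)/(1+q)}.
$$

The exponent is below one because $q>1/3$. Consequently there are $\kappa_1\in(0,1/2]$ and $\vartheta\in(0,1)$, independent of $\delta$, such that

$$
\ell_t\ge\min\big\{\min(\ell_{t-1},\kappa_1)^\vartheta,\ \bar\eta h(|e_t|)\big\}. \tag{A.6}
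$$

**Step 3: the whole trajectory.** Let $T$ be the first time at which $\ell_t\ge\kappa_1$. For $t<T$, (A.4) gives

$$
|e_t|/4\le|e_{t+1}|\le(1-\ell_t/2)|e_t|.
$$

Without a cap, (A.6) and $\ell_0\ge\kappa/(1+r)$ imply $T\le C\log(2+r)$. With a cap, $\ell_t\ge\kappa(1+|e_t|)^{q-1}$. Hence, unless $T$ occurs earlier, the error falls below one within $C\{r^{1-q}+\log(2+r)\}$ steps and then decays geometrically until $T$. This also settles the case $T=\infty$.

Suppose $T<\infty$. We have $\ell_T\le C$. For $T=0$ this follows from $\eta_0=1$. For $T>0$ it follows from the lower Hessian bound and $|e_{T-1}|\le4|e_T|$. Thus $V_{T+1}\le C|e_T|$.

As long as $|e_t|\le5V_{T+1}$, the order of $h$ gives

$$
\bar\eta h(|e_t|)\ge\kappa\bar\eta h(|e_T|)\ge\kappa\kappa_1.
$$

By (A.6), $\ell_t$ then stays above a constant $\kappa_0$ that is independent of $\delta$. Choose $\delta$ and $\gamma$ from Step 1 for this $\kappa_0$.

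Apply (A.5) inductively from time $T+1$. Every one or two steps, $V_t$ contracts by the factor $1-\gamma$. The intermediate values stay below $5V_{T+1}$, so the lower bound on $\ell_t$ persists. Geometric convergence and the iteration bound follow. ∎

### Proof of Theorem 2.1(b) and (c)

Put

$$
\Delta(r)=\delta+\sup_{r'\ge r}\Big|\frac{g(r')}{m(0)r'^{\,q}}-1\Big|.
$$

For $|e|\ge r$, the gradient equals $m(0)|e|^{q-1}e$ up to relative error $O(\Delta(r))$.

Call consecutive errors $(e_{t-1},e_t)$ *admissible* if their inner product is positive and $|e_t|/|e_{t-1}|\in[t_*,2/3]$. Let $W_t=W(|e_{t-1}|,|e_t|)$. By (A.4), an admissible pair is collinear up to relative error $O(\delta)$.

For the pure power and ratios in $[t_*,2/3]$, all denominators in the next two steps are bounded away from zero after scaling. The resulting points have modulus at least $W_t$, by Lemma 2.2. The actual next two iterates therefore differ from those of that lemma by relative error $O(\Delta(W_t/2))$.

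When this error is sufficiently small, $(e_{t+1},e_{t+2})$ is again admissible, and

$$
W_{t+2}\ge\{1+\gamma-C\Delta(W_t/2)\}W_t. \tag{A.7}
$$

Here $\gamma>0$ if $q<1/3$, by compactness of the ratio interval, and $\gamma=0$ if $q=1/3$.

It remains to reach an admissible pair. In the population recursion, the first step has length $g(r)=o(r)$. By Lemma 2.4(ii), the second step is asymptotic to Newton's step for the pure power. Lemma 2.2 with $a=b$ shows that $(e_2,e_3)$ is strictly admissible for large $r$, with $W_3\asymp r$. On any fixed compact range of such $r$, the same holds for the sample recursion when $\delta$ is small enough.

If $q<1/3$, take $r_*$ large and $\delta$ small. Then (A.7) gives $W_{t+2}\ge(1+\gamma/2)W_t$ at all odd $t\ge3$. This proves (b).

If $q=1/3$, Lemma 2.4(ii) gives $\Delta(r)\le\delta+Cr^{-j}$. Here $j=1$ under the first-moment assumption, and $j=2$ when $m$ is even and the variances are finite. Take $\delta\le r^{-j}$. By (A.7), $W_t$ needs at least $\kappa r^j$ steps to halve. This proves (c). ∎

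### Proof of Theorem 2.2

*(a)* The function $h(r)$ is the density of $\varepsilon+c\xi+rZ$ at zero, so $\sup h\le\|f\|_\infty$. By the hypothesis and $\hat\eta_t\ge1/L$, there is $\gamma>0$ such that

$$
\kappa/(1+|e_t|)\le\ell_t\le4-\gamma.
$$

If $\ell_t\le3/2$ and $\delta\le1/12$, then (A.4) gives $|e_{t+1}|\le(1-\ell_t/4)|e_t|$.

If $\ell_t>3/2$, then $b=|e_t|\le C$, and the step crosses the origin. Put

$$
\omega=\frac{g(b)}{g(b)+g((\ell_t-1)b)}.
$$

Since $g(r)\asymp r$ on bounded sets, $\omega\in[\kappa,1-\kappa]$. Also $\omega\le1/2$ when $\ell_t\ge2$.

By (2.3), $\hat\eta_{t+1}/\eta_t=\omega+O(\delta)<1$, so the next step is uncapped. Therefore

$$
|e_{t+2}|\le\{|1-\ell_t\omega|+O(\delta)\}\,b.
$$

The product $\ell_t\omega$ lies in a fixed compact subset of $(0,2)$. For small $\delta$, every one or two steps thus reduce $|e_t|$ by at least $\kappa\min(1,|e_t|)$. An intermediate iterate is at most four times larger. The assertion follows.

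*(b)* Measure lengths in units of $\Lambda=100\phi(0)$. The population recursion then has cap 1 and profile

$$
G(x)=\mathbb E\exp\{-\zeta^2/(2\Lambda^2x^2)\},\qquad x>0.
$$

Condition (2.5) says that $G(1/5)\ge0.96$. The inequality $ze^{-z}\le1-e^{-z}$ gives $xG'(x)\le2\{1-G(x)\}$. Lemma 2.3 therefore applies with $r_0=1/5$, and $J\supset[0.2,0.27]$.

For $8.5\le r\le11$, the first step lands in $[0.203,0.267]$, inside $J$. All subsequent pairs lie in a compact set on which the two points are distinct and the secant slopes are positive. The inequalities deciding whether the cap is active are strict, and the return to $J$ has a fixed positive margin.

For small $\delta$, (2.3) and (A.4) therefore preserve the trap for the sample recursion. All errors have norm at least $\Lambda/5>7$. All gradients have norm at least $0.96(1-\delta)\phi(0)>1/3$. ∎

### Proof of Theorem 2.3

Translate the parameter by the least squares fit. We may then assume that $\sum_i y_i=0$ and $\sum_i z_iy_i=0$. The initial intercept is $\alpha^0+O(\sigma)$, and the initial slope vector satisfies $|\mathbf b|\le M\sigma$ for a fixed $M>0$. Put

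$$
\Sigma=\frac1n\sum_i z_iz_i^\top,\qquad \psi_\sigma(u)=\frac{u}{2\sqrt{\sigma^2c^2+u^2}}.
$$

Suppose $|\alpha|$ lies in a fixed compact subinterval of $(0,\infty)$ and $|\mathbf b|\le M\sigma$. There $\psi_\sigma'\asymp\sigma^2$ and $\psi_\sigma''=O(\sigma^2)$. Taylor expansion gives

$$
\partial_\alpha R_n=\psi_\sigma(\alpha)+O(\sigma^4),\qquad
\nabla_{\mathbf b}R_n=\psi_\sigma'(\alpha)\Sigma\mathbf b+O(\sigma^4),\qquad
\|\nabla^2R_n\|=O(\sigma^2). \tag{A.8}
$$

A step of size $\eta\le100$ leaves the slope norm at most

$$
(1-\kappa\eta\sigma^2)M\sigma+C\eta\sigma^4\le M\sigma
$$

for small $\sigma$. Thus the slope bound is preserved.

If two consecutive intercepts have the same sign, the Hessian bound gives $\hat\eta_t\ge\kappa\sigma^{-2}$, so the cap is active. If their signs differ, the slope components of $s_t$ and $d_t$ are $O(\sigma^3)$. Both BB quotients then equal the secant step size for $\psi_\sigma$ up to $O(\sigma^4)$. Hence the intercept follows the scalar capped secant recursion with an error of $O(\sigma^4)$ per step.

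Measure the intercept in units of 50. The cap becomes 1 and the profile is $G_\sigma(x)=2\psi_\sigma(50x)$. As $\sigma\to0$, the recursion has the following limit. Its first step has length $1/100$ and points toward the origin. After two points of the same sign, it moves a distance 1 in the direction of the origin. After two points of opposite signs, it moves to their midpoint.

Every point of this limiting orbit is $\alpha^0/50$ plus a rational number, so none is zero. The orbit eventually crosses the origin. From a crossing pair $(a,b)$, repeated midpoints converge to $(a+2b)/3$, which is irrational. The signs therefore cannot alternate forever.

After finitely many steps the orbit thus reaches a pair of equal signs whose second member has modulus in $(0,1/2)$. Choose $r_0\le1/5$ so that this modulus lies in $(r_0,1/2-2r_0)$. For small $\sigma$, the actual iteration follows the limiting orbit up to this time, and $G_\sigma$ satisfies the hypotheses of Lemma 2.3.

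The margin in that lemma is at least $\kappa\sigma^2$, which exceeds the $O(\sigma^4)$ error. The intercept is therefore trapped forever in a fixed compact set bounded away from zero. By (A.8), $|\partial_\alpha R_n|=1/2-O(\sigma^2)\ge0.4$ at every iterate. ∎
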